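# The Slopes of Parametric Linear Dynamic Logic Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

A specification in Parametric Linear Dynamic Logic (PLDL) may bound the delays of the system by a parameter $x$ and those of the environment by a parameter $y$. For a well-formed specification with these two parameters, let $f(k)$ be the least value of $x$ for which it is realizable when $y=k$. We show that $f(k)/k$ converges in $[0,\infty]$, and we determine all possible limits: a real number $\theta\ge 0$ occurs if and only if $\lfloor k\theta\rfloor$ is computable in time $2^{O(k)}$. All these numbers occur already for Parametric LTL. They include $e$, $\pi$, and every positive algebraic number.

The upper bound rests on a two-player version of the alternating color technique, which loses only an additive constant. It compares the limit with any different rational number in doubly-exponential time, although it is undecidable whether the limit equals one. For the converse, the players maintain a hierarchy of tapes, one for each continued fraction convergent of $\theta$.

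## 1 Introduction

Linear Temporal Logic (LTL) can demand that a request is answered, but it has no means to ask how quickly this can be done. Parametric LTL (PLTL) [1] and PROMPT-LTL [12] therefore attach variable time bounds to temporal operators. Faymonville and Zimmermann [8] combined such bounds with the regular expressions of Linear Dynamic Logic. For the resulting logic PLDL, they studied whether some valuation of the variables makes a specification realizable.

Variables come in two kinds, depending on which player profits from a large value. Consider
$$\mathbf G(\mathit{call}\to \mathbf F_{\le y}\,\mathit{return})\ \to\ \mathbf G(\mathit{req}\to \mathbf F_{\le x}\,\mathit{resp})$$
as part of the specification of a server that relies on a back end. There is no single best valuation here. A designer wants to know the *trade-off*: the best response time $f(k)$ that can be guaranteed if the back end needs at most $k$ steps.

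Earlier work says little about this function. Emptiness, finiteness and universality of the set of winning valuations of a PLTL game are decidable in doubly-exponential time [20]. Optimal values have been computed for formulas with only one kind of variable [8, 20], and approximated within a factor of two for PROMPT-LTL [18]. Assume-guarantee synthesis [9] asks whether every bound on the assumption admits some bound on the guarantee. Two obstacles stand in the way of finer results. Equating variables of different kinds causes undecidability [1], and the main tool of the area, the alternating color technique of Kupferman, Piterman and Vardi [12], distorts bounds by a constant factor.

We determine the first-order behavior of the trade-off completely. The ratio $f(k)/k$ always has a limit, which we call the *slope* of the specification. Our main result is that the finite slopes are exactly the reals $\theta\ge0$ for which $\lfloor k\theta\rfloor$ is computable in time $2^{O(k)}$. For instance, there is a PLTL specification whose optimal response time is asymptotically $\pi$ times the delay of the environment.

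To bound the complexity of slopes, we let the players take turns in ending the blocks of a coloring. The winner of this $\omega$-regular game keeps its own blocks short, and can therefore put almost all real time into the blocks of its opponent. This reveals on which side of a rational number the slope lies, however close the two are, provided they differ. The proviso cannot be removed, as equality is undecidable.

To realize a given slope, we make the players compute it. Copying a tape across a fixed time distance is a standard device for real-time logics [2], and so is letting the opponent choose the position to be checked [3, 7]. In our setting, the formula has no exact distance at its disposal. We obtain increasingly precise ones from the convergents of $\theta$, each counted on a tape protected by the previous one. This recursion is in the spirit of Stockmeyer's yardsticks [17].

The form of the main theorem follows Hochman and Meyerovitch [10], who characterized the entropies of multidimensional shifts of finite type by a computability condition. A related quantity that can be approximated but not compared exactly is the joint spectral radius of tropical matrices [6].

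## 2 PLDL

Formulas and regular expressions are given by
$$\varphi::=\mathit{ap}\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle r\rangle\varphi\mid\langle r\rangle_{\le z}\varphi,\qquad r::=\phi\mid\varphi?\mid r+r\mid r;r\mid r^*,$$
where $\mathit{ap}$ is an atomic proposition, $\phi$ is propositional and $z$ is a variable. Boxes are abbreviations: $[r]\varphi=\neg\langle r\rangle\neg\varphi$, and likewise with a bound. We write $|\varphi|$ for the length of $\varphi$.

Formulas are evaluated at positions of an infinite word, under a valuation $\alpha$ of the variables in $\mathbb N$. The expression $\phi$ matches the pair $(n,n+1)$ if $\phi$ holds at $n$, and the test $\psi?$ matches $(n,n)$ if $\psi$ holds at $n$. The other constructs denote union, composition and reflexive transitive closure. The formula $\langle r\rangle\psi$ holds at $n$ if $r$ matches some $(n,e)$ such that $\psi$ holds at $e$. For $\langle r\rangle_{\le z}\psi$, the pair must also be *admissible for $z$*, which means $e-n\le\alpha(z)$. PLTL is the fragment built from the LTL operators and $\mathbf F_{\le z}\psi=\langle\mathtt{tt}^*\rangle_{\le z}\psi$.

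In the realizability game, the propositions are divided into inputs and outputs. In every round, Player $I$ chooses the inputs and then Player $O$ chooses the outputs. Player $O$ wins if the resulting word satisfies $\varphi$ at position $0$ under $\alpha$. We call $\varphi$ *realizable under $\alpha$* if $O$ has a winning strategy. As in [8], the strategy may depend on $\alpha$.

An occurrence of a variable is *positive* if the number of negations above it in the syntax tree, which includes the tests, is even. Otherwise it is *negative*.

**Definition 1.** A formula is *well-formed* if no variable occurs both positively and negatively. Positive variables *belong to* $O$, and negative ones to $I$.

In [8], variables are classified according to whether they bound a diamond or a box. The two conventions agree unless a variable occurs in a test of a box. In that case ours is needed for monotonicity, since $[(\mathbf F_{\le x}o)?]\mathtt{ff}$ is equivalent to $\neg\mathbf F_{\le x}o$. From now on, all formulas are well-formed.

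The semantics makes sense for arbitrary sets of admissible pairs. A diamond is monotone in its argument, its tests and its admissible pairs, so structural induction gives the following.

**Lemma 1.** A play won by a player is still won by that player if more pairs become admissible for its own variables and fewer for those of its opponent.

**Definition 2.** Let $\varphi(x,y)$ have no variables other than a positive variable $x$ and a negative variable $y$. Let $f_\varphi(k)$ be the least $l$ such that $\varphi$ is realizable under $x\mapsto l,\ y\mapsto k$, or $\infty$ if there is none. The *slope* of $\varphi$ is $\lim_{k\to\infty}f_\varphi(k)/k$.

By Lemma 1, the function $f_\varphi$ is nondecreasing and determines all winning valuations.

**Theorem 1.** Every PLDL formula $\varphi(x,y)$ has a slope in $[0,\infty]$. For a real number $\theta\ge0$, the following are equivalent.

1. $\theta$ is the slope of a PLDL formula.
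2. $\theta$ is the slope of a PLTL formula.
3. The function $k\mapsto\lfloor k\theta\rfloor$ is computable in deterministic time $2^{O(k)}$.

The constant in the exponent may depend on $\theta$. Sections 2.1 to 4 establish the existence of slopes and the implication from (1) to (3). Section 5 proves that (3) implies (2).

### 2.1 The Alternating Color Technique with Two Players

Let $\varphi$ have any number of variables, and let $v$ assign a positive integer to each of them. In the *block game* $\mathcal G(\varphi,v)$, each player has one additional proposition, its *stop signal*. A play is divided into blocks $0,1,2,\dots$. Even blocks belong to $O$ and odd blocks to $I$. A block ends with the first of its rounds in which its owner gives the stop signal. If a block never ends, its owner loses.

Otherwise, $O$ wins if $\varphi$ holds with the following admissible pairs. Let $n$ lie in block $i$ and $e\ge n$ in block $j$. Then $(n,e)$ is admissible for $z$ if

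- $j-i<2v(z)$, or
- $j-i=2v(z)$, and block $i$ and the variable $z$ belong to the same player.

This winning condition is $\omega$-regular, by Lemma 3 below. Hence one of the players has a finite-state winning strategy [4].

**Lemma 2.** Let $H$ be the winner of $\mathcal G(\varphi,v)$ and $D$ the other player. There is a constant $C$ such that, for all $N>C$, Player $H$ wins the realizability game under the valuation
$$\alpha(z)=\begin{cases}Nv(z)+C&\text{if $z$ belongs to }H,\\ Nv(z)-C&\text{if $z$ belongs to }D.\end{cases}$$

*Proof.* Fix a finite-state winning strategy for $H$. The lengths of the blocks of $H$ are bounded by some $C$. Otherwise a memory state would repeat inside such a block, and $D$ could repeat its moves so that the block never ends.

In the realizability game, $H$ follows this strategy and pretends that $D$ gives the stop signal exactly in the rounds congruent to $-1$ modulo $N$. Let $\beta_i$ be the first position of block $i$. The blocks of $H$ start at consecutive multiples of $N$. Thus
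$$|\beta_{i+2h}-\beta_i-hN|\le C$$
for all $i$ and $h$, and the left-hand side is zero if block $i$ belongs to $H$. Let $n$ lie in block $i$, let $e\ge n$ lie in block $j$, and put $h=v(z)$.

Suppose that $z$ belongs to $H$ and $(n,e)$ is admissible in the block game. If $j-i<2h$, then $e<\beta_{i+2h}\le n+hN+C$. If $j-i=2h$, then both blocks belong to $H$, and $e<\beta_{i+2h}+C\le n+hN+C$. So the pair is admissible under $\alpha$.

Suppose that $z$ belongs to $D$ and $(n,e)$ is not admissible in the block game. If $j-i>2h$, then $e\ge\beta_{i+1+2h}\ge\beta_{i+1}+hN-C>n+hN-C$. If $j-i=2h$, then block $i$ belongs to $H$, and $e\ge\beta_i+hN>n-C+hN$. So the pair is not admissible under $\alpha$.

By Lemma 1, $H$ wins the play. ∎

**Corollary 1.** Every formula $\varphi(x,y)$ has a slope. If $O$ wins $\mathcal G(\varphi,(p,q))$, the slope is at most $p/q$. Otherwise it is at least $p/q$.

*Proof.* If $O$ wins, then $f_\varphi(qN-C)\le pN+C$ for all $N>C$, so $\limsup f_\varphi(k)/k\le p/q$. If $I$ wins, then $f_\varphi(qN+C)>pN-C$ for all $N>C$, so $\liminf f_\varphi(k)/k\ge p/q$. Hence no rational lies strictly between the lower and the upper limit. ∎

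## 3 From Block Games to Parity Automata

We solve block games in two ways. The first is efficient in the formula, and the second gives the dependence on $v$ that Theorem 1 requires. Let $M=\max_z v(z)$. We assume that the letters of a play also record the owner of the current block and whether it ends. A deterministic automaton can add this information.

**Lemma 3.** The plays of $\mathcal G(\varphi,v)$ won by $O$ are recognized by a nondeterministic Büchi automaton with $(2M+2)^{O(|\varphi|)}$ states. The winner can be determined in time doubly exponential in $|\varphi|+\log M$.

*Proof.* Plays with an infinite block are handled by an automaton of constant size, so consider the others.

For each diamond, take an $\varepsilon$-automaton with tests for its regular expression, of linear size, as in [8]. For a state $s$ and a position $n$, consider the runs from $s$ at $n$ that reach the final state at a position where the argument of the diamond holds. Let $d(n,s)$ be the least number of block boundaries crossed by such a run. Put $d(n,s)=\infty$ if there is none or the number exceeds $2M$. For an unbounded diamond we do not count boundaries, so $d(n,s)\in\{0,\infty\}$.

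The Büchi automaton guesses these numbers and the truth values of all subformulas. It checks three conditions.

1. The truth values agree with the current letter, the Boolean connectives and the guessed numbers.
2. Each $d(n,s)$ is the minimum, truncated as above, over the available options. An option is an $\varepsilon$-path with true tests, followed by acceptance or by a letter transition to some $s'$. Acceptance has value $0$. A transition has value $d(n+1,s')$, increased by one if a counted boundary is crossed.
3. Following a guessed minimizing option from every finite entry eventually leads to acceptance.

The last condition is checked by the breakpoint construction [14] on sets of states $s$. Assume inductively that the guesses for proper subformulas are right. Then condition 2 implies that each guessed number is at most the true one, and condition 3 gives the converse. The true values pass all checks.

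A Büchi automaton with $n$ states has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [15]. Solving the resulting parity game gives the time bound. ∎

**Lemma 4.** For fixed $\varphi$, the winner of $\mathcal G(\varphi,v)$ can be determined in time $2^{O(M)}$.

*Proof.* Here, *fixed* means independent of $v$. Consider first a play with infinitely many blocks $B_0,B_1,\dots$. A *local labeling* gives all positions of $B_i$ the label
$$g_v\big(h(B_i),\dots,h(B_{i+dM})\big).$$
The number $d$ and the finite set of labels are fixed, $h(B)$ is the state reached on $B$ by a fixed deterministic automaton, and $g_v$ is computable from $v$ in time $2^{O(M)}$. Finitely many local labelings can be combined into one.

Let $\mathfrak B$ be a fixed Büchi automaton reading a locally labeled play. The *profile* $\tau_i$ records which states of $\mathfrak B$ are connected by a run on the labeled block $B_i$, and which by a run through an accepting state. The profiles again form a local labeling: refine $h$ so that it records the profile of a block for each possible label. Moreover, whether $\mathfrak B$ accepts the labeled word $B_iB_{i+1}\cdots$ from a given state is a fixed $\omega$-regular property of $\tau_i\tau_{i+1}\cdots$.

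We claim that every subformula $\psi$ has a local labeling and a fixed $\omega$-regular language $L_\psi$ such that $\psi$ holds at $n$ if and only if the labeled suffix from $n$ is in $L_\psi$. For atoms, Boolean connectives and unbounded diamonds, this follows by induction, since $\omega$-regular languages are closed under monadic second-order definitions.

Consider $\langle r\rangle_{\le z}\psi$, and combine the labelings for $\psi$ and the tests of $r$. Take a fixed Büchi automaton $\mathfrak B$ for the words $w\#w'$ with the following property: in $ww'$, the expression $r$ has a match from the first position to a position of $w$ at which $\psi$ holds. Here $\psi$ and the tests are evaluated through their languages.

Let $n$ lie in $B_i$. The formula holds at $n$ if and only if $\mathfrak B$ accepts the labeled suffix from $n$ with $\#$ inserted before $B_j$. The index $j$ is $i+2v(z)$ or $i+2v(z)+1$, depending on the owner of $B_i$. Add two components to the label of $B_i$:

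- the profile of $B_{i+1}\cdots B_{j-1}$;
- the profile $\tau_{i+2v(z)}$.

The labeling is still local. A fixed automaton can now run $\mathfrak B$ to the end of $B_i$, skip to $B_j$ using the first component, and process $\#$. It checks acceptance of the rest from the sequence of second components, beginning with that of $B_i$ or $B_{i+1}$. This proves the claim.

Applying the claim to $\varphi$ and passing to profiles once more, we obtain a local labeling and a fixed deterministic parity automaton $\mathfrak D$ that decides $\varphi$ from the sequence of block labels. A deterministic automaton can compute $h$ on the current block, store its values on the last $dM+1$ blocks, and feed the labels to $\mathfrak D$ with a delay.

Use the max-even convention and raise the priorities of $\mathfrak D$ by two. Rounds in which $\mathfrak D$ is not fed get priority $1$ in blocks of $O$ and priority $0$ in blocks of $I$. This also treats infinite blocks correctly. The resulting parity game has size $2^{O(M)}$ and a fixed number of priorities, so it is solvable in time $2^{O(M)}$. ∎

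## 4 Comparing Slopes with Rationals

We first derive the upper bound of Theorem 1.

**Lemma 5.** If $\theta<\infty$ is the slope of a PLDL formula, then $\lfloor k\theta\rfloor$ is computable in time $2^{O(k)}$.

*Proof.* This is clear for rational $\theta$. If $\theta$ is irrational, Corollary 1 shows that $p/k<\theta$ if and only if $I$ wins $\mathcal G(\varphi,(p,k))$. Apply Lemma 4 for $p=1,\dots,k\lceil\theta\rceil$. ∎

If the formula is part of the input, the possibility of equality becomes essential.

**Theorem 2.**

1. Given a PLDL formula $\varphi(x,y)$ and positive integers $p,q$ in binary, one can find in doubly-exponential time a true statement among "the slope is at most $p/q$" and "the slope is at least $p/q$". This task is 2EXPTIME-hard.
2. It is undecidable whether the slope of a PLTL formula equals $1$, even for formulas of slope at most $1$.

*Proof.* The algorithm is given by Corollary 1 and Lemma 3. An LTL formula has slope $0$ if it is realizable and slope $\infty$ otherwise, so hardness is inherited from LTL realizability [16].

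For the second statement, we reduce from the following undecidable problem (see [19]): given a finite set of Wang tiles, can some nonempty rectangle be tiled so that its whole boundary is white?

Player $O$ has to write a word $c_1\cdots c_n=\#r_1\#\cdots\#r_h\#$ with $h\ge1$, at times $t_1<\dots<t_n$ that we call *events*. An LTL formula requires that each $r_i$ is a nonempty, horizontally consistent row of tiles with white ends, and that the bottom of $r_1$ and the top of $r_h$ are white. A letter *fits* another if both are $\#$, or if both are tiles and the second may be placed on top of the first.

Player $O$ must mark the events after the second $\#$. Player $I$ may *challenge* a marked event by a signal in the next round. Let $t'$ be the first challenged event, if there is one, and let $t$ be the event before it. We require three consecutive events $s<s'<s''$ with $s<t$ such that the letters at $s,s'$ fit those at $t,t'$, and
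$$t-s>\alpha(y),\qquad t-s'\le\alpha(x),\qquad t'-s'>\alpha(y),\qquad t'-s''\le\alpha(x).$$
The positions $t$ and $t'$ are the first ones satisfying suitable LTL formulas. So the requirement is expressible with $\mathbf F_{\le x}$ and $\neg\mathbf F_{\le y}$.

Let $\varphi$ be the disjunction of this specification with $\mathbf F_{\le x}o\wedge\neg\mathbf F_{\le y}o$, for a new output $o$. The second disjunct ensures $f_\varphi(k)\le k+1$.

Suppose a rectangle of width $L-1$ can be tiled. For $\alpha(y)=k$, Player $O$ writes it with events $d=\lfloor k/L\rfloor+1$ rounds apart. A challenge with $t=t_i$ is met by $s=t_{i-L}$, provided $\alpha(x)\ge(L-1)d$. Hence the slope is at most $1-1/L$.

Conversely, suppose the slope is below $1$. Then $\varphi$ is realizable with $\alpha(x)=\alpha(y)=k$ for some $k$, and the second disjunct is false under this valuation. Consider the play of a winning strategy in which $I$ never challenges. Let $L+1$ be the index of the second $\#$, and let $\sigma(i)$ be the largest $j$ with $t_j<t_i-k$.

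Player $I$ could challenge any event $t_{i+1}$ with $i>L$. Therefore $\sigma(i+1)=\sigma(i)+1$, and $c_{\sigma(i)},c_{\sigma(i+1)}$ fit $c_i,c_{i+1}$. If $h=1$, we already have a tiling. Otherwise $\sigma(L+1)=1$, as $c_1$ is the only earlier $\#$. Thus $c_{i-L}$ fits $c_i$ for all $i>L$, and the word describes a tiled rectangle. ∎

## 5 Realizing a Prescribed Slope

**Theorem 3.** If $\theta\ge0$ and $\lfloor k\theta\rfloor$ is computable in time $2^{O(k)}$, then $\theta$ is the slope of a PLTL formula.

The formula $\mathtt{tt}$ has slope $0$. For an output $o$, the formula $(\mathbf F_{\le x})^q o\wedge\neg(\mathbf F_{\le y})^p o$ is realizable exactly if $q\alpha(x)>p\alpha(y)$, so it has slope $p/q$. For the rest of this section, $\theta$ is irrational.

The tape in the proof of Theorem 2 works only near the ratio $1$, where $y$ can stand in for $x$ as a lower bound. Near the ratio $\theta$, we replace the desired inequality $t-s>x$ by
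$$s+py<t+(q-1)x,$$
where $p/q$ is slightly above $\theta$. Player $O$ can demonstrate this in a *race*, by laying out $p$ long steps from $s$ and $q-1$ short steps from $t$. The steps are counted on another tape, which is protected in the same way by a coarser fraction. Fractions below $\theta$ protect tapes kept by Player $I$.

### 5.1 Convergents

Fix an integer $c\ge4\max(\theta,1/\theta)$. The convergents $p_m/q_m$ of $\theta$ lie alternately above and below $\theta$, and satisfy $|q_m\theta-p_m|<1/q_{m+1}$ and $q_{m+2}\ge2q_m$ [11]. Let $n_m$ be the number of binary digits of $\max(p_{m+1},q_{m+1})$. After dropping finitely many convergents and renumbering, we may assume that $p_m/q_m>\theta$ exactly for even $m$, that $p_m,q_m\ge c$, and that
$$\sum_{m\ge0}\frac{c\,(n_m+1)}{q_{m+1}}<\frac13.\tag{1}$$

We call the indices $m$ *levels*. Even levels belong to $O$ and odd levels to $I$. Put $(a_m,b_m)=(q_m,p_m)$ for even $m$ and $(a_m,b_m)=(p_m,q_m)$ for odd $m$. With $\theta_O=\theta$ and $\theta_I=1/\theta$, every level $m$ of a player $P$ satisfies
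$$0<b_m/\theta_P-a_m<c/q_{m+1}.\tag{2}$$

Let $Z_m$ be the word of $n_m$ pairs of binary digits that encodes $(a_{m+1},b_{m+1})$. It is computable in time $2^{O(q_{m+1})}$. Indeed, $p_{m+1}/q_{m+1}$ is the last of the fractions $(p_{m-1}+jp_m)/(q_{m-1}+jq_m)$, $j=0,1,\dots$, on the same side of $\theta$ as $p_{m-1}/q_{m-1}$. So we only have to compare $\theta$ with $O(q_{m+1})$ fractions of denominator at most $2q_{m+1}$.

Consider an algorithm that reads a word of digit pairs and terminators $\#$. It counts the number $j$ of terminators, and accepts if the part after the last one is $Z_{2j}$ (for $P=O$) or $Z_{2j+1}$ (for $P=I$). For a constant $K$, let
$$A_P=\{w\,\square^{\,i}\mid\text{the algorithm for $P$ accepts $w$ within }2^{Ki}\text{ steps}\}.$$
Choose $K$ so large that, for every level $m\ge2$ of $P$, the word $\cdots\#Z_{m-2}\#Z_m$ listing the levels of $P$ up to $m$ is in $A_P$ when padded with $\lfloor q_{m+1}/(3c)\rfloor$ blanks $\square$.

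We have $A_P\in\mathrm{DTIME}(2^{O(n)})=\mathrm{ASPACE}(n)$ [5]. So $A_P$ is accepted by an alternating Turing machine $\mathcal M_P$ with binary branching that uses only the cells of its input.

### 5.2 The Rules

Every signal below is encoded by propositions of the player who gives it. The *referee* is a deterministic finite automaton reading the play.

**Rows.** Each player marks some rounds, no two of them adjacent, as its *events*. It groups them into *rows* by marking the first event of each row. At every event it writes a letter. A letter has a *permanent* component, which is a digit pair, a terminator or a blank, and finitely many *scratch* components introduced below.

Cutting a row after each terminator divides it into *segments*. They have the levels $0,2,4,\dots$ in rows of $O$ and $1,3,5,\dots$ in rows of $I$. An event has the level of its segment. The first segment is the *base*, and it ends with a special terminator used nowhere else.

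The *value* of an event consists of its letter and two bits. The bit *last* says that the event ends its row. The bit *hit* says that it is a terminator and that an event in the next segment of the same row is challenged.

A row consists of *old* events followed by *fresh* ones. At an old event the player also announces a *claim*. The claim is *true* if it is the value of the event with the same index in the player's preceding row. We impose the following rules.

- At an old event, the letter written is that of the claim, with its scratch components updated as prescribed below. Fresh letters have empty scratch components.
- The last old event of a row is the only one whose claim has the bit *last* set.
- The first row is fresh. It consists of $Z_0$ (for $O$) or $Z_1$ (for $I$) and the special terminator. In all later rows, the base is old and its claims are true.

The referee can check the last rule because the base has fixed length.

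**Turns.** Once both bases have been written, there are turns $m=2,3,\dots$, where turn $m$ belongs to the owner of level $m$. The player may take its turn in any row after its first, by appending a nonempty word of fresh digit pairs and signaling the last of them. In the next round, the opponent may demand an *audit*.

If there is no such demand, the player ends the row with a fresh terminator and the next turn begins. Otherwise, the player ends the row with any number of fresh blanks, and there are no further turns. No other fresh events are allowed.

**Audits.** If $P$ is audited, its subsequent rows carry successive configurations of $\mathcal M_P$ in a scratch component. The input is the permanent content of the row. Player $P$ resolves existential choices. The opponent resolves universal choices, by a bit given in the round before the row starts. Halting configurations are repeated.

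**Challenges.** An old terminator is written with a *flag* if and only if its claim has a flag or has the bit *hit* set. A player may *challenge* an old event of its opponent of level at least $2$, by a signal in the next round. This is forbidden if an earlier event of the same row has been challenged or is a flagged terminator.

**Races.** After a challenge against it, $P$ may place marks of four kinds $U_1,U_2,L_1,L_2$. Consider the marks placed strictly after the most recent challenge signal against $P$. Those of kind $U_j$ are numbered $2,3,\dots$, and those of kind $L_j$ are numbered $c,c+1,\dots$. Race $j$ is *passed at level $m$* if the $L_j$-mark number $b_m$ and the $U_j$-mark number $a_m$ both exist, and the former is not later than the latter.

The opponent has to keep the score. The referee collects the marks of $P$, in their temporal order, in a buffer. A challenge against $P$ replaces the content of the buffer by a reset command. Player $P$ must never let the buffer hold more than $c$ marks of one kind.

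Whenever the opponent starts a row, the buffer is emptied, and its former content is processed by every old segment of that row that ends in a terminator. Such a segment stores a pair $(a,b)$ in its digits. In scratch components it counts the four kinds of marks in binary, up to the numbers $a$ and $b$ respectively. Its terminator carries two *pass bits*, which record whether the races have been passed for $(a,b)$. A reset reinitializes the counters and clears both bits. Thus a segment of level $m-1$ with digits $Z_{m-1}$ evaluates the races at level $m$.

**Search.** After every challenge, by either player, the referee starts a new search, which uses only rows that begin later. It first has both players clear a scratch bit, the *tick*, on all their terminators. Then, beginning with $O$, it inspects the first unticked terminator in the next row of the current player.

- If this terminator is not flagged, it gets ticked, and the other player becomes the current one.
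- If it is flagged, the current player becomes the *defendant*. From then on, the referee watches the first unticked terminator in the rows of the opponent. The defendant is *cleared* if this terminator is eventually written with both pass bits set.

Every prescribed update depends only on the claims and on a bounded amount of information available when the row starts. A finite automaton reading claims and letters side by side can check it. For the counters, this holds because a row performs a bounded number of resets, increments and comparisons on aligned binary numbers. Hence the condition $R_P$ that Player $P$ obeys all rules is $\omega$-regular.

### 5.3 The Formula

Given $\alpha$, put
$$u_O=\ell_I=\alpha(x)+1,\qquad u_I=\ell_O=\alpha(y)+1.$$
Player $P$ will be asked to keep some distances at most $u_P$, and others greater than $\ell_P$.

Let $T_P=\mathbf G\mathbf F_{\le z}(P\text{ starts a row})$, where $z$ is the variable of $P$. It ensures that consecutive rows of $P$ start at most $u_P$ rounds apart.

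The condition $\Lambda_P$ refers to the last challenge against $P$. Let $t'$ be the challenged event and $t$ the event of $P$ before it. Call a mark *live* if it comes after the challenge signal. With $u=u_P$ and $\ell=\ell_P$, the condition has two parts.

1. The row preceding that of $t'$ has consecutive events $s<s'<s''$ such that
   - the values of $s'$ and $s''$ are the claims at $t$ and $t'$;
   - $t-s'\le u$ and $t'-s''\le u$;
   - there is no live $L_1$-mark in the $c\ell$ rounds after $s$, and no live $L_2$-mark in the $c\ell$ rounds after $s'$.
2. A live $U_1$-mark occurs within $u$ rounds after $t$ and after every live $U_1$-mark. The same holds for $U_2$ and $t'$. Live $L$-marks of the same kind are more than $\ell$ rounds apart.

The *verdict* on a play is defined as follows.

- If there is a last challenge and the last search names a defendant $P$, then $P$ wins if and only if it is cleared and $\Lambda_P$ holds.
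- If there is no challenge but an audit, the audited player wins if and only if an accepting configuration is written.
- If there is neither, and some turn begins but is never taken, then its owner loses.

All other plays are assigned to $O$. The condition that the verdict favors $O$ has the form
$$V=W\vee(C_O\wedge\Lambda_O)\vee(C_I\wedge\neg\Lambda_I),$$
where $C_P$ says that $P$ is the cleared defendant of the last search. The conditions $W$, $C_O$ and $C_I$ are $\omega$-regular.

Let $O$ also output the runs of deterministic parity automata for $R_O,R_I,W,C_O,C_I$. An LTL formula $\mathit{Run}$ checks these runs, and the five conditions become LTL formulas over the states. We define
$$\varphi_\theta=\mathit{Run}\wedge T_O\wedge\Big(T_I\to\big(R_O\wedge(R_I\to V)\big)\Big).$$

This is a well-formed PLTL formula. The positions $t$ and $t'$, the live marks, the values of events and membership in the row before that of $t'$ are all definable by LTL formulas looking into the future. The formula $\mathbf X\mathbf F_{\le z}\psi$ says that $\psi$ holds in one of the next $\alpha(z)+1$ rounds. The disjunction of its first $c$ iterates covers $c$ times that distance. So $\Lambda_P$ and $T_P$ use the variable of $P$ only positively and the other variable only negatively. Finally, $\Lambda_O$ and $T_O$ occur positively in $\varphi_\theta$, while $\Lambda_I$ and $T_I$ occur negatively.

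### 5.4 The Winning Strategy

Fix $\lambda\ne\theta$ with $\theta/2<\lambda<2\theta$, and let $\alpha(y)=k$ and $\alpha(x)=\lfloor\lambda k\rfloor$. Put $H=O$ if $\lambda>\theta$ and $H=I$ otherwise, and let $D$ be the other player. We show that $H$ wins for all large $k$.

There is a $\gamma>0$ such that, for all large $k$,
$$2u_P\le c\,\ell_P\ \text{ for both }P,\qquad u_H\ge\theta_H(\ell_H+1),\qquad u_D\le(\theta_D-\gamma)\ell_D.$$
Together with (2), this gives
$$b_m(\ell_H+1)-a_mu_H<c\,u_H/q_{m+1}\quad\text{for the levels $m$ of }H,\tag{3}$$
$$b_m\ell_D-a_mu_D\ge\gamma\,a_m\ell_D>0\quad\text{for the levels $m$ of }D.\tag{4}$$
Fix a level $m^*\ge2$ of $D$ with $\gamma a_{m^*}\ge c$. It does not depend on $k$. At this level, the left-hand side of (4) is at least $u_D$.

An old event of $D$ at time $t$ is *sound* if its claim is true, and the event with the same index in the preceding row is the first event of $D$ at or after time $t-u_D$. Player $H$ plays as follows, and writes the correct runs if $H=O$.

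- **Its rows.** They start at times $0,u_H,2u_H,\dots$. Within a row, an event of level $m$ follows its predecessor after $\lceil c\,u_H/q_{m+1}\rceil+1$ rounds. All claims are true and all updates follow the rules.
- **Turns and audits.** As long as it has not challenged, $H$ takes each of its turns $m<m^*$ by appending $Z_m$, and demands an audit whenever $D$ appends a word other than $Z_m$ in turn $m$. If audited in turn $m$, it appends $\lfloor q_{m+1}/(3c)\rfloor$ blanks. In an audit it makes optimal choices.
- **Its challenges.** Consider an old event of $D$ whose level is at least $2$ and lower than all levels $H$ has challenged before. Player $H$ challenges it if it is unsound or has level $m^*$, unless the rules forbid this.
- **Its defense.** Suppose the $i$-th event $t'$ of one of its rows is legally challenged, and let $t$ be the event before it. Let $s,s',s''$ be the events $i-2,i-1,i$ of the preceding row. Player $H$ abandons any earlier races. It puts the $U_1$-mark number $j$ at $t+(j-1)u_H$ and the $L_1$-mark number $j$ at $s+j(\ell_H+1)$. It does the same for $U_2$ and $L_2$, with $t'$ and $s'$.

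**Lemma 6.** For large $k$, this strategy can be carried out. It guarantees $T_H$, and it guarantees $R_H$ whenever $T_D$ holds.

*Proof.* The number of events in a row of $H$ is bounded independently of $k$. By (1), the digits and terminators take at most $u_H/3+O(1)$ rounds, and so do the blanks. So for large $k$, a row ends at least two rounds before the next one starts.

The first marks of a defense are not due before round $t'+2$, because $t+u_H\ge t'+2$ and $s+c\ell_H\ge s+2u_H\ge t'+2$.

If $T_D$ holds, the buffer of $H$ covers at most $u_D=\ell_H$ rounds. It then holds at most $\ell_H/\min(u_H,\ell_H)+1\le c$ marks of one kind. The other rules are obeyed by construction. ∎

By the shape of $\varphi_\theta$, it remains to show that the verdict favors $H$ in every play of this strategy that satisfies $T_D$ and $R_D$. Fix such a play.

**Lemma 7.** Suppose the play contains a challenge. Let $m$ be the lowest challenged level and $P$ its owner. Then there are finitely many challenges, and the last one against $P$ has level $m$. The last search names $P$ as the defendant, and clears $P$ if and only if both races following that challenge are passed at level $m$.

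*Proof.* Suppose that a player has so far made only true claims below some level. Then all its completed segments below that level have been carried faithfully from row to row. In particular, the bit *last* prevents them from being cut off. The terminator of such a segment, say of level $j$, is flagged exactly if level $j+2$ was challenged in an earlier row.

All claims of $H$ are true. So the flags force the levels challenged by $D$ to decrease strictly.

By induction over time, all claims of $D$ below the lowest level challenged so far by $H$ are true, and no challenge that $H$ intends is forbidden. Indeed, let $H$ intend a challenge at level $j$. It has not challenged at a level $\le j$ before. So no earlier event of the row has been challenged, and the earlier terminators are faithful and unflagged. The levels challenged by $H$ decrease strictly by definition.

This proves the assertions on the number and order of challenges. It also shows that all claims of both players below level $m$ are true throughout the play.

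Next, turn $m$ began before the first challenge by $H$, if there is one. For $P=H$, this holds because $H$ takes no turn after challenging. For $P=D$, consider the first event challenged by $H$. Its level is at least $m$, and all earlier claims are true. The claim at its predecessor has the bit *last* unset, so the preceding row already had an event of that level.

Consequently, all segments of levels $j<m$ were complete before the challenge at level $m$. Their digits are $Z_j$, since $H$ would otherwise have demanded an audit, which ends the turns.

The last search therefore inspects the terminators of levels $0,1,2,\dots$ in order, and finds the first flag at level $m-2$. So $P$ is the defendant, and the referee watches level $m-1$. This segment stores $(a_m,b_m)$. It is reset in the first row of its owner that starts after the last challenge against $P$, and it counts faithfully from then on. The claim follows. ∎

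**Lemma 8.** The verdict favors $H$.

*Proof.* We distinguish three cases.

*There is no challenge.* Then all claims are true, so an audit runs the machine faithfully. If $H$ is audited, its row is in $A_H$ and it forces acceptance. If $D$ is audited, its row is not in $A_D$ and $H$ prevents acceptance.

Suppose there is no audit. Player $H$ takes all its turns below $m^*$. Player $D$ does not take turn $m^*$, since its next row would contain an old event of level $m^*$, which $H$ would challenge. So some turn of $D$ is never taken, and $D$ loses.

*The lowest challenged level $m$ belongs to $H$.* Let $t,t',s,s',s''$ be as in the defense against the last challenge. We have $s'=t-u_H$ and $s''=t'-u_H$, and the claims are true. Together with the placement of the marks, this gives $\Lambda_H$.

The events $s'$ and $s''$ have level at most $m$. Hence both $s'-s$ and $s''-s'$ are at least $c\,u_H/q_{m+1}$. By (3),
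$$s+b_m(\ell_H+1)\le s'+a_mu_H=t+(a_m-1)u_H.$$
So race 1 is passed at level $m$, and so is race 2 by the same computation. By Lemma 7, $H$ is cleared and wins.

*The lowest challenged level $m$ belongs to $D$.* By Lemma 7, $D$ is the defendant. Suppose that it is cleared and that $\Lambda_D$ holds, with events $t,t',s,s',s''$. The $L_1$-mark number $b_m$ comes later than $s+b_m\ell_D$. The $U_1$-mark number $a_m$ comes no later than $t+(a_m-1)u_D$. Since race 1 is passed,
$$t-s>u_D+(b_m\ell_D-a_mu_D),\tag{5}$$
and race 2 gives the same bound for $t'-s'$.

If $m=m^*$, then (5) yields $t-s>2u_D$. This contradicts $T_D$, because $s$ and $t$ lie in consecutive rows. So $H$ challenged $t'$ for being unsound. But (4), (5) and $\Lambda_D$ give
$$s<t-u_D\le s'<t'-u_D\le s''.$$
Thus $s'$ and $s''$ are the first events of $D$ at or after $t-u_D$ and $t'-u_D$, respectively.

The event $t$ was not challenged, so it is sound or it is the terminator of the base. In the first case, $s'$ has the same index as $t$ by the definition of soundness. In the second case this holds too, because $s'$ then carries the special terminator. Hence $s''$ has the same index as $t'$, and its value is the claim at $t'$. So $t'$ is sound, a contradiction. ∎

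*Proof of Theorem 3.* Let $\lambda\in(\theta/2,2\theta)$. By Lemmas 6 and 8, for all large $k$ we have $f_{\varphi_\theta}(k)\le\lfloor\lambda k\rfloor$ if $\lambda>\theta$, and $f_{\varphi_\theta}(k)>\lfloor\lambda k\rfloor$ if $\lambda<\theta$. So $\varphi_\theta$ has slope $\theta$. ∎

*Proof of Theorem 1.* Slopes exist by Corollary 1. Lemma 5 shows that (1) implies (3), and Theorem 3 shows that (3) implies (2). Finally, (2) implies (1) because PLTL is a fragment of PLDL. ∎

**Corollary 2.** The numbers $e$ and $\pi$ and all positive algebraic numbers are slopes of PLTL formulas. Some computable positive real is not the slope of any PLDL formula.

*Proof.* Each irrational number $\theta$ in the first statement satisfies $|\theta-p/q|>q^{-d}$ for some $d$ and all $q\ge2$. This follows from the continued fraction of $e$, from Mahler's theorem for $\pi$ [13], and from Liouville's inequality for algebraic numbers. So an approximation to $O(\log k)$ binary places determines $\lfloor k\theta\rfloor$, and such an approximation is computable in time polynomial in $k$.

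For the second statement, use the time hierarchy theorem to choose a computable sequence $d_1,d_2,\dots$ over $\{1,2\}$ such that $d_n$ is not computable in time $2^{O(3^n)}$. The $n$-th convergent of $[0;d_1,d_2,\dots]$ has denominator at most $3^n$. If this number were a slope, Lemma 5 and the procedure of Section 5.1 would compute $d_n$ in time $2^{O(3^n)}$. ∎

## 6 Conclusion

For well-formed specifications with one variable per player, the best bound of the system divided by the bound of the environment always converges. The finite limits are exactly the nonnegative reals whose multiples $\lfloor k\theta\rfloor$ are computable in time $2^{O(k)}$, for PLDL and PLTL alike. A slope can be separated from any different rational at the doubly-exponential cost of LTL realizability, while equality is undecidable.

Two questions remain. Lemmas 2 to 4 hold for any number of variables, but we have not characterized the trade-off surfaces that arise with three or more. Nor have we determined how the second-order term $f_\varphi(k)-\theta k$ can behave.
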